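# Distributed Sensing with Linear Fusion: When and How to Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is observed in independent Gaussian noise by $K$ nodes, which reach a fusion center over orthogonal Gaussian channels. The fusion center decodes each channel separately and combines the results linearly. Dong compared three particular schemes for this system. We study the least distortion over all encoders, decoders and block lengths. For heterogeneous systems, we prove that it equals an explicit matrix optimization if all observation signal-to-noise ratios (SNRs) are at most $(1+\sqrt3)/2$, or if the distortion is below a threshold depending only on the largest observation SNR. Uncoded forwarding is exactly optimal under a simple SNR condition, which is also necessary in large homogeneous systems. For homogeneous systems with observation SNR $\gamma$, we give an explicit formula that is exact at every channel SNR once $K\ge K_0(\gamma)=O(\log\gamma)$. For every $K\ge2$, it is accurate to a factor $1+1/(4K(K-1))$. The formula is governed by the multiples of the identity that are sums of $K$ projections. For $K\ge4$ and $\gamma>1$, it follows that no finite-dimensional optimization built from arithmetic operations, exponentials and logarithms gives the distortion limit.

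## I. Introduction

In distributed sensing, several nodes observe a common phenomenon and report to a fusion center. A common receiver decodes each report on its own and forms a weighted sum. We call this architecture *linear fusion*. For Gaussian sources and orthogonal channels, Dong [1] asked whether the nodes of such a system should code, and compared three schemes:

- the *coded scheme*, in which each node uses an ideal point-to-point source code and channel code;
- the *uncoded scheme*, in which each node amplifies and forwards;
- *hybrid coding*, in which each node is assigned one of these two.

This comparison leaves open what the best code can achieve. The difficulty is that quantization noises can be correlated by design. The nodes see nearly the same vector, so they might choose nonlinear encoders whose errors cancel in the sum. A converse must limit this cancellation at every block length. We prove such a converse and show that it is tight in the regimes listed below.

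### A. Main Contributions

All results concern linear fusion.

1. *Fundamental limits:* For heterogeneous systems, it is optimal for each node to rotate its observations and quantize the coordinates with independent codebooks, provided the observation SNRs are at most $(1+\sqrt3)/2$ or the distortion is below an explicit threshold (Theorem 1).
2. *When not to code:* Uncoded forwarding is optimal among all codes if every node satisfies condition (9). This condition always holds at observation SNRs up to $0$ dB. If it fails, coding wins in all sufficiently large homogeneous systems (Theorem 2).
3. *How to code:* For homogeneous systems with $K\ge K_0(\gamma)$, we determine the whole distortion curve. For smaller $K$, we determine it outside finitely many intervals, and to within a factor $1+1/(4K(K-1))$ inside them (Theorem 3).
4. *No finite formula:* For $K\ge4$ identical nodes with $\gamma>1$, the curve is not given by any finite-dimensional log-determinant expression (Corollary 1).

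### B. Related Works

On a coherent multiple access channel, uncoded transmission is exactly optimal for symmetric Gaussian sensor networks [2]. On orthogonal channels with *joint* decoding, separation is optimal [3], and the limit follows from the Gaussian CEO rate region [4], [5]. The optimal CEO codes use binning and decode the messages together. That theory therefore gives only a lower bound for linear fusion.

Other work evaluates fixed families of schemes. Uncoded forwarding is analyzed in [6], and estimation from separately compressed observations in [1], [7], [8]. Tight fusion frames are known to be optimal for linear estimation from noisy projections [9]. Splitting coordinates among nodes and correlating their quantizers are proposed in [10], [11]. Our achievability proof combines these known ideas. The new parts are the converse and the solution of the resulting nonconvex problem.

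The converse starts from the I-MMSE identity [12], used in the manner of Föllmer's entropy formula [13]. We rely on the classification of scalar sums of projections by Kruglyak, Rabanovich and Samoilenko [14], [15]. That classification forces unbounded dimension in the quantum correlation problems of [16], [17]. Definability arguments are applied to a channel capacity in [19].

### C. Organizations

Section II gives the model. Section III treats heterogeneous systems, and Section IV decides when and how to code. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* Logarithms are natural and matrices are real. For an $n\times n$ matrix, $\tau(\mathbf A)=\operatorname{tr}(\mathbf A)/n$. Functions of symmetric matrices act on the eigenvalues.

## II. System Model

### A. Source Model and Channel Model

A source block is $\theta\sim\mathcal N(0,\mathbf I_n)$. Node $k$ has observation SNR $\gamma_k\in(0,\infty)$. After scaling, it observes
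$$X_k=\sqrt{\rho_k}\,\theta+\sqrt{1-\rho_k}\,N_k,\qquad \rho_k=\frac{\gamma_k}{1+\gamma_k},$$
where $\theta,N_1,\dots,N_K$ are independent standard Gaussian vectors. The node has $n$ uses of its own Gaussian channel with SNR $\gamma_{\mathrm{ch}k}\in(0,\infty)$, and the channel noises are independent. We write $c_k=\ln(1+\gamma_{\mathrm{ch}k})$.

### B. Coding Model

Encoder $k$ is any map from $X_k$ to channel inputs that meets the average power constraint. Decoder $k$ is any map from the output of channel $k$ to a square-integrable vector $Z_k\in\mathbb R^n$. Thus $\theta\to X_k\to Z_k$ is a Markov chain, the $Z_k$ are conditionally independent given $\theta$, and
$$2I(X_k;Z_k)\le nc_k. \tag{1}$$
Our converses use only these three facts. Shared randomness would not lower the distortion limit, since it can be replaced by time sharing.

### C. Estimation Model

The estimate is $\hat\theta=\sum_kZ_k$, with any fusion weights absorbed into the decoders. The distortion is $D=\mathbb E|\theta-\hat\theta|^2/n$. Its infimum over all codes and all $n$ is denoted by $D^*$.

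For an observation SNR $\gamma$, put $\rho=\gamma/(1+\gamma)$ and define
$$f(x)=\ln\frac{1+x}{1-x/\gamma}\quad(0\le x<\gamma),\qquad f^{-1}(L)=\frac{\rho r}{1-\rho r},\quad r=1-e^{-L}. \tag{2}$$
A Gaussian test channel of rate $f(x)/2$ delivers the source at SNR $x$. A subscript $k$ indicates that $\gamma=\gamma_k$. With the best weights, uncoded forwarding achieves (cf. [6])
$$D_{\mathrm{Uncoded}}=\Big(1+\sum_kf_k^{-1}(c_k)\Big)^{-1}. \tag{3}$$

*Remark 1:* The test-channel output of a coded node in [1] has, jointly with the source, the law of a scalar multiple of its uncoded output. The differences between the schemes of [1] come from requiring the fusion weights to sum to one. With free weights, all $2^K$ hybrid policies achieve (3).

## III. Distortion of Heterogeneous Sensing Systems

### A. Limits on the Cancellation of Quantization Noises

Only the part of $Z_k$ that is predictable from $\theta$ can be cancelled by other nodes. We first show that making $Z_k$ predictable costs rate.

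A *profile* is a finite function on $[0,1)$ of the form
$$v(t)=1-t+\sum_{d\ge2}w_d(1-t^d)+w_\infty,\qquad w_d,\,w_\infty\ge0.$$
Profiles are positive and concave.

**Lemma 1.** Fix a node and drop its index. Let $\mathbf A=\mathbb E[ZX^{\mathsf T}]=\sum_i\sigma_iu_ie_i^{\mathsf T}$ be a singular value decomposition with all $\sigma_i>0$. There are profiles $v_i$ such that $\mathbb E\operatorname{Var}(u_i^{\mathsf T}Z\mid\theta)=\sigma_i^2v_i(\rho)$ and
$$2I(\theta;Z)\ge\sum_i\int_0^\rho\frac{dt}{v_i(t)},\qquad 2I(X;Z\mid\theta)\ge\sum_i\int_\rho^1\frac{dt}{v_i(t)}. \tag{4}$$

*Proof:* See Appendix A. ∎

To bound these integrals, for $L\ge0$ and $r=1-e^{-L}$ define
$$\mu_L(dt)=\frac{(1-r)\,dt}{(1-rt)^2},\qquad M_d(L)=\int_0^1t^d\,\mu_L(dt),\qquad \chi(L)=\Big(\frac{L/2}{\sinh(L/2)}\Big)^2,$$
with $\chi(0)=1$. The measure $\mu_L$ is a probability measure on $[0,1]$. Its distribution function $(1-r)t/(1-rt)$ decreases with $L$, so $M_d$ increases strictly and continuously from $1/(d+1)$ towards $1$.

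For $d=1,2$, let $L_d$ be the least $L\ge0$ with $M_d(L)\ge\rho^d$, and let $x_d=f^{-1}(L_d)$. Then
$$L_1=0\iff\gamma\le1,\qquad L_2=0\iff\gamma\le\gamma_0:=\frac{1+\sqrt3}{2}.$$
For $\gamma\le\gamma_0$, put $\hat f=f$. For $\gamma>\gamma_0$, put
$$\hat f(x)=\begin{cases}\dfrac{\beta x}{1+\eta x},&x\le x_2,\\[2mm] f(x),&x\ge x_2,\end{cases}\qquad \beta=\frac{\chi(L_2)}{\rho},\quad \eta=1-\frac{M_1(L_2)}{\rho}>0. \tag{5}$$

**Lemma 2.**

(a) If $v$ is a profile with $\int_0^1dt/v<\infty$, then $x=\rho/v(\rho)$ lies in $(0,\gamma)$ and $\int_0^1dt/v\ge\hat f(x)$. Also, $\hat f\le f$.

(b) Let $\gamma>1$, $h=L_1/x_1$ and $x_{\mathrm c}=\max\{x_2,(\gamma-1)/2\}$. Then $x_{\mathrm c}<x_1$ and $h=f'(x_1)=\chi(L_1)/\rho$. The derivative $\hat f'$ is continuous, strictly decreasing on $[0,x_{\mathrm c}]$, and strictly increasing afterwards. Both $f(x)/x$ and $\hat f(x)/x$ strictly decrease on $(0,x_1]$ and strictly increase afterwards, so their minimum is $h$.

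(c) If $\gamma>\gamma_0$, then
$$L_2\le2\ln(1+\gamma),\qquad \frac1\eta\le\gamma\big(8+4\ln(1+\gamma)\big),\qquad \eta x_2\ge\frac{1-\chi(L_2)}{2L_2}.$$

*Proof:* See Appendix B. ∎

By a *tuple* we mean symmetric matrices $\mathbf J_1,\dots,\mathbf J_K$ of a common size with $0\preceq\mathbf J_k\prec\gamma_k\mathbf I$. We always write $\mathbf S=\sum_k\mathbf J_k$.

**Proposition 1.** For every code with distortion $D$, there is a tuple such that
$$\tau\big((\mathbf I+\mathbf S)^{-1}\big)\le D,\qquad \tau\big(\hat f_k(\mathbf J_k)\big)\le c_k\quad\text{for all }k. \tag{6}$$

*Proof:* Apply Lemma 1 to each node. Set $x_{ki}=\rho_k/v_{ki}(\rho_k)$ and $\mathbf J_k=\sum_ix_{ki}e_{ki}e_{ki}^{\mathsf T}$. The rate constraints follow from (1), (4) and Lemma 2(a).

By conditional independence,
$$nD=\mathbb E\Big|\theta-\sum_k\mathbb E[Z_k\mid\theta]\Big|^2+\sum_k\mathbb E\operatorname{tr}\operatorname{Cov}(Z_k\mid\theta).$$
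Project the first term onto linear functions of $\theta$, using $\mathbb E[Z_k\theta^{\mathsf T}]=\sqrt{\rho_k}\mathbf A_k$. This gives
$$nD\ge\Big\|\mathbf I-\sum_k\sqrt{\rho_k}\mathbf A_k\Big\|_{\mathrm F}^2+\sum_{k,i}\frac{\rho_k\sigma_{ki}^2}{x_{ki}}.$$
Consider observations $y_{ki}=e_{ki}^{\mathsf T}\theta+N_{ki}/\sqrt{x_{ki}}$ with independent standard Gaussian $N_{ki}$. The right side is the squared error of the estimator $\sum_{k,i}\sqrt{\rho_k}\sigma_{ki}u_{ki}y_{ki}$. It is therefore at least the minimum error for these observations, which is $\operatorname{tr}(\mathbf I+\mathbf S)^{-1}$. ∎

### B. Minimum Distortion

Define
$$D_{\mathrm G}^{(n)}(\boldsymbol c)=\min\Big\{\tau\big((\mathbf I+\mathbf S)^{-1}\big):\ \tau\big(f_k(\mathbf J_k)\big)\le c_k\text{ for all }k\Big\}, \tag{7}$$
where the minimum is over tuples of size $n$. Let $D_{\mathrm G}=\inf_nD_{\mathrm G}^{(n)}$.

**Theorem 1.** Every system satisfies $D^*\le D_{\mathrm G}$. With $\bar\gamma=\max_k\gamma_k$, equality holds if $\bar\gamma\le\gamma_0$, or if
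$$D^*<\frac1{\bar\gamma\big(10+4\ln(1+\bar\gamma)\big)}. \tag{8}$$

*Proof:* The bounds (6) and (7) differ only through eigenvalues in $(0,x_2)$. Under (8), an optimal tuple has at most one such eigenvalue per node, whatever its size. The details are in Appendix C. ∎

Condition (8) holds whenever (3) is below the same threshold. It therefore covers all sufficiently large networks whose SNRs lie in a fixed compact subset of $(0,\infty)$.

The infimum over $n$ converges at an explicit rate.

**Proposition 2.** With $\varepsilon_k=\ln(1+\gamma_k)/n$, we have $D_{\mathrm G}^{(n)}(\boldsymbol c+\boldsymbol\varepsilon)\le D_{\mathrm G}(\boldsymbol c)\le D_{\mathrm G}^{(n)}(\boldsymbol c)$.

*Proof:* See Appendix D. ∎

## IV. To Code or Not to Code

### A. Optimality of the Uncoded Scheme

**Theorem 2.** We have $D^*=D_{\mathrm{Uncoded}}$ if every node satisfies
$$\frac{\gamma_k}{1+\gamma_k}\le\frac{1+\gamma_{\mathrm{ch}k}}{\gamma_{\mathrm{ch}k}}\Big(1-\frac{\ln(1+\gamma_{\mathrm{ch}k})}{\gamma_{\mathrm{ch}k}}\Big). \tag{9}$$
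This condition holds at every channel SNR if $\gamma_k\le1$. Conversely, if the nodes are identical and violate (9), then $c<L_1$, and $D^*<D_{\mathrm{Uncoded}}$ for all $K\ge L_1/(L_1-c)$.

*Proof:* The right side of (9) equals $M_1(c_k)$, so (9) says that $c_k$ is at least the node's value of $L_1$.

For $\gamma>1$, let $\bar f$ equal $hx$ on $[0,x_1]$ and $f$ afterwards. For $\gamma\le1$, the function $f$ is convex and we put $\bar f=f$. By Lemma 2(b), $\bar f$ is convex, increasing and at most $\hat f$. Applying Jensen's inequality to both parts of (6) gives, for every system,
$$D^*\ge\Big(1+\sum_k\bar f_k^{-1}(c_k)\Big)^{-1}. \tag{10}$$
Under (9), this bound equals (3).

For the converse, take $n=K$. Let $\mathbf J_k$ be diagonal, with $k$th entry $0$ and all other entries $f^{-1}(Kc/(K-1))$. We have $Kc/(K-1)\le L_1$, and $f^{-1}(L)/L$ strictly increases on $(0,L_1]$. Hence $\mathbf S\succ Kf^{-1}(c)\mathbf I$, and $D^*\le D_{\mathrm G}<D_{\mathrm{Uncoded}}$. ∎

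### B. Distortion of Homogeneous Sensing Systems

Now let $K\ge2$ nodes share the same $\gamma$ and $c$. Theorem 2 settles $\gamma\le1$, so assume $\gamma>1$.

Let $\Sigma_K$ be the set of $\alpha$ for which $\alpha\mathbf I$ is a sum of $K$ orthogonal projections on some nonzero Hilbert space. We use the following results of [14], [15]. First, $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. Second, for $K\ge4$,
$$\Sigma_K=\{a_i\}_{i\ge0}\cup[\alpha_K,K-\alpha_K]\cup\{K-a_i\}_{i\ge0},\qquad \alpha_K=\frac{K-\sqrt{K^2-4K}}2. \tag{11}$$
Here $a_0=0$, $a_1=1$ and $a_{i+2}=1+1/(K-1-a_i)$, and this sequence increases strictly to $\alpha_K$. Third, every rational point of $\Sigma_K$ is realized in finite dimension. A complex realization becomes real after doubling the dimension.

For nonzero $\alpha\in\Sigma_K$, put
$$D_\alpha(c)=\frac1{1+\alpha f^{-1}(Kc/\alpha)}. \tag{12}$$
Let $D_\Sigma$ be the largest convex function of $c\ge0$ that lies below every $D_\alpha$. In the scheme behind (12), each node quantizes only a projection of its observation, and the $K$ projections cover every direction exactly $\alpha$ times. Thus $\alpha=1$ is time division, and $\alpha=K$ performs like uncoded forwarding.

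A *gap* is an interval $(aL_1/K,\,a'L_1/K)$ of values of $c$, where $1\le a<a'$ are consecutive points of $\Sigma_K$. For $\gamma>\gamma_0$, define
$$\omega=\sqrt{\beta/h}=\sqrt{\chi(L_2)/\chi(L_1)}>1,\qquad K_0(\gamma)=\min\{K\ge4:\alpha_K\le\omega\}.$$
For $\gamma\le\gamma_0$, put $K_0(\gamma)=2$.

**Theorem 3.** Consider a homogeneous system with $K\ge2$ and $\gamma>1$.

1. If $K\ge K_0(\gamma)$, then $D^*(c)=D_\Sigma(c)$ for every $c>0$. Moreover, $K_0(\gamma)\le C\ln(1+\gamma)$ for an absolute constant $C$.
2. For every $K$, outside the gaps,
$$D^*(c)=D_\Sigma(c)=\begin{cases}D_1(c),&c\le L_1/K,\\ (1+Kc/h)^{-1},&Kc/L_1\in\Sigma_K,\\ D_K(c),&c\ge L_1.\end{cases}$$
3. For every $K$, we have $D^*=D_\Sigma$ on all but finitely many gaps. On every gap,
$$D^*\le D_\Sigma\le\Big(1+\frac1{4K(K-1)}\Big)D^*\qquad\text{and}\qquad D_\Sigma(c)>(1+Kc/h)^{-1}.$$

*Proof:* See Appendix E. ∎

### C. Nonexistence of a Finite Formula

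Say that a function has a *finite formula* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This covers every expression built from finitely many arithmetic operations, exponentials, logarithms, case distinctions, and optimizations over finitely many real variables. Examples are the Gaussian CEO limit for fixed $K$, each $D_{\mathrm G}^{(n)}$, and the convex envelope of each $D_{\mathrm G}^{(n)}$.

**Corollary 1.** For every homogeneous system with $K\ge4$ and $\gamma>1$, the function $c\mapsto D^*(c)$ has no finite formula. In particular, no fixed matrix size in (7) attains the whole curve, even with time sharing.

*Proof:* By Theorem 3, the set $\{c:D^*(c)=(1+Kc/h)^{-1}\}$ contains $a_iL_1/K$ for all $i\ge1$ and is disjoint from all but finitely many gaps. It therefore has infinitely many isolated points. By Wilkie's theorem [18], every definable subset of $\mathbb R$ is a finite union of points and intervals. ∎

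## V. Numerical Results

The table evaluates Theorem 3, part 2, with rounded constants. The first row uses the SNRs of [1]. In both rows, $Kc/L_1$ lies in the interval of (11).

| $\gamma$ | $\gamma_{\mathrm{ch}}$ | $L_1$ | $1/D_{\mathrm{Uncoded}}$ | $1/D^*$ | Range |
|---|---|---|---|---|---|
| 7 | 5 | 2.84 | $1+2.69K$ | $1+2.95K$ | $K\ge5$ |
| 100 | 1 | 6.28 | $1+0.98K$ | $1+9.28K$ | $K\ge11$ |

For $\gamma=7$, the threshold in (9) is $\gamma_{\mathrm{ch}}\approx16.1$, and $K_0=22$.

## VI. Conclusion

In the regimes solved here, correlating the quantization noises brings no gain under linear fusion. Coding helps only by letting an accurate node concentrate a weak channel on a subspace. The ways in which $K$ subspaces can cover a space evenly then determine the homogeneous distortion curve.

We have not proved $D^*=D_{\mathrm G}$ for all parameters. For homogeneous systems, finitely many gaps remain when $\gamma>\gamma_0$ and $K<K_0(\gamma)$. For heterogeneous systems, the question remains open in general when $\bar\gamma>\gamma_0$, (8) fails, and some node violates (9).

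## Appendix

### A. Proof of Lemma 1

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion with $B_1=X$, conditionally independent of $Z$ given $X$. Then $(B_\rho,X,Z)$ has the same law as $(\sqrt\rho\,\theta,X,Z)$.

The vector $B_t/t$ is an observation of $X$ in independent Gaussian noise at SNR $t/(1-t)$. Also, $I(B_T;Z)=I(X;B_T)-I(X;B_T\mid Z)$. The I-MMSE identity [12] states that the derivative of mutual information with respect to SNR is half the minimum mean-squared error. Apply it with and without conditioning on $Z$. Since $\mathbb E[X\mid B_t]=B_t$, for $T<1$ we obtain
$$2I(B_T;Z)=\int_0^T\frac{\mathbb E|\Delta_t|^2}{(1-t)^2}\,dt,\qquad \Delta_t=\mathbb E[X-B_t\mid B_t,Z]. \tag{13}$$
Since $\mathbb E[B_t\mid X,Z]=tX$,
$$\mathbb E\big[(Z-\mathbb E[Z\mid B_t])\Delta_t^{\mathsf T}\big]=\mathbb E[Z(X-B_t)^{\mathsf T}]=(1-t)\mathbf A.$$
Define $v_i(t)=\sigma_i^{-2}\,\mathbb E\operatorname{Var}(u_i^{\mathsf T}Z\mid B_t)$. The Cauchy–Schwarz inequality gives $\mathbb E(e_i^{\mathsf T}\Delta_t)^2\ge(1-t)^2/v_i(t)$. Sum over $i$ and substitute in (13). Taking $T=\rho$ gives the first bound in (4). The second follows from $I(X;Z\mid\theta)\ge I(B_T;Z)-I(B_\rho;Z)$ as $T\uparrow1$.

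It remains to show that $v_i$ is a profile. Let $g_d$ be the degree-$d$ Hermite component of $\mathbb E[u_i^{\mathsf T}Z\mid X]$. By Mehler's formula,
$$\sigma_i^2v_i(t)=\mathbb E\operatorname{Var}(u_i^{\mathsf T}Z\mid X)+\sum_{d\ge1}(1-t^d)\,\mathbb Eg_d^2.$$
Finally, $\mathbb Eg_1^2=|\mathbf A^{\mathsf T}u_i|^2=\sigma_i^2$. ∎

### B. Proof of Lemma 2

(a) For $L>0$, the Cauchy–Schwarz inequality gives
$$\int_0^1\frac{dt}{v}\cdot\int_0^1v\,d\mu_L\ge\Big(\int_0^1\frac{\sqrt{1-r}}{1-rt}\,dt\Big)^2=\chi(L), \tag{14}$$
with equality exactly when $v$ is proportional to $1-rt$. Put
$$q_L(x)=\frac{\chi(L)\,x}{\rho+(\rho-M_1(L))x}.$$
The profile $v(t)=\rho/x+\rho-t$ has $\int_0^1dt/v=f(x)$. Hence (14) shows that $q_L\le f$ on $(0,\gamma)$, with equality at $x=f^{-1}(L)$. The two functions are thus tangent there. The first branch of (5) is $q_{L_2}$, so $\hat f\le f$ and $\hat f$ is continuously differentiable.

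Now let $v$ be any profile with finite integral. Then $v\not\equiv1-t$, so $x=\rho/v(\rho)<\gamma$. If $L\ge L_2$, the power mean inequality gives $M_d(L)\ge\rho^d$ for every $d\ge2$. Therefore
$$\int v\,d\mu_L\le v(\rho)+\rho-M_1(L),$$
and (14) yields $\int_0^1dt/v\ge q_L(x)$. Choose $L=\max\{L_2,f(x)\}$.

(b) The function $q_{L_1}$ is linear and tangent to $f$ at $x_1$, which gives the expressions for $h$. Since $M_2>M_1^2$, we have $x_2<x_1$. The shape of $\hat f'$ follows from the strict concavity of the first branch of (5) and from
$$f''(x)=(\gamma-x)^{-2}-(1+x)^{-2}.$$
For $g=f$ or $g=\hat f$, the function $xg'-g$ strictly decreases where $g$ is concave and then strictly increases. It vanishes at $0$ and at $x_1$. Hence $x_1$ lies beyond the inflection point, and $xg'-g$ is negative on $(0,x_1)$ and positive afterwards.

(c) Take $L=L_2$ and $u=e^{-L}$, so that $M_2=\rho^2$. Direct integration gives $\int(1-rt)\,d\mu_L=uL/r$ and $\int(1-rt)^2d\mu_L=u$. Consequently,
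$$\rho^2-M_1^2=\frac{u(1-\chi)}{r^2},\qquad 1-\rho^2=\frac{uQ}{r^2},\qquad Q=\frac{2L}r-3+u.$$
We have $1-\rho\le1-rM_1=uL/r\le\sqrt u$, which is the first claim.

Next, $L/r\le L+1$ gives $Q\le2L$. The bounds $2L/r\le2+L+L^2/6$ and $u\le1-L+L^2/2$ give $Q\le2L^2/3$. Also, $1/\chi\ge1+L^2/12$. Hence
$$\frac1{\eta\gamma}=\frac{1-\rho}{\rho-M_1}\le\frac{1-\rho^2}{\rho^2-M_1^2}=\frac Q{1-\chi}\le Q+\frac{12Q}{L^2}\le2L+8,$$
which gives the second claim. The third follows from
$$\eta x_2=\frac{r(\rho-M_1)}{1-\rho r}\ge\frac{r(\rho^2-M_1^2)/2}{1-rM_1}=\frac{1-\chi}{2L}.\qquad∎$$

### C. Proof of Theorem 1

*Achievability.* Take a feasible tuple of size $n$ in (7), scaled down slightly so that the constraints are strict. Group the source into $m$ blocks of length $n$.

For each eigenpair $(x,e)$ of $\mathbf J_k$ with $x>0$, node $k$ collects the $m$ values $e^{\mathsf T}X_k$ in a vector $\xi$. It selects the nearest point $\hat\xi$ among $\lceil \exp(mf(x)/2)\rceil$ independent uniform points on the sphere of radius $\sqrt m$. All codebooks are independent. Rotation invariance and the standard spherical cap estimate (see [8]) give
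$$\mathbb E[\hat\xi\mid\xi]=\kappa_m\sqrt m\,\frac{\xi}{|\xi|},\qquad \kappa_m^2\to r=1-\exp(-f(x)).$$
Given the observations, the selected points are independent. Their normalized expected inner products, with each other and with the source, therefore converge to those of $\sqrt r\,\xi+\sqrt{1-r}\,N$ with independent standard Gaussian noises $N$. By (2), this Gaussian model observes $e^{\mathsf T}\theta$ at SNR $x$. Its linear estimator has distortion $\tau((\mathbf I+\mathbf S)^{-1})$.

The indices have rate below capacity, so they can be sent with vanishing error probability. The reconstructions have norm $O(\sqrt m)$, so decoding errors add $o(1)$ to the distortion. Fixing a good realization of the codebooks proves $D^*\le D_{\mathrm G}$.

*Converse.* If $\bar\gamma\le\gamma_0$, then $\hat f_k=f_k$ and Proposition 1 suffices.

Otherwise, take any code whose distortion $D$ is below the threshold in (8). By Proposition 1 and direct sums, tuples satisfying (6) exist in arbitrarily large sizes $n$. In such a size, minimize $\tau((\mathbf I+\mathbf S)^{-1})$ subject to $\tau(\hat f_k(\mathbf J_k))\le c_k$. The feasible set is compact. A minimizer has the following three properties.

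1. *$\mathbf S$ commutes with every $\mathbf J_k$.* Rotating $\mathbf J_k$ preserves the constraints. Thus $\operatorname{tr}\big((\mathbf I+\mathbf S)^{-2}[\boldsymbol\Omega,\mathbf J_k]\big)=0$ for every skew-symmetric $\boldsymbol\Omega$, which implies the claim.

2. *The eigenvalues of $\mathbf S$ differ by less than $\bar\gamma$.* Suppose $s_{\max}>s_{\min}$. Compare normalized traces on the two eigenspaces. Some $\mathbf J_k$ has an eigenvalue on the first that exceeds one of its eigenvalues on the second by some $\delta\in(0,\bar\gamma)$. Exchanging these two eigenvalues preserves the constraints and replaces $s_{\max},s_{\min}$ by $s_{\max}-\delta,\ s_{\min}+\delta$. By strict convexity of $1/(1+s)$, minimality forces $s_{\max}-s_{\min}\le\delta$.

3. *Each $\mathbf J_k$ has at most one eigenvalue in its interval $(0,x_2)$.* Diagonalize $\mathbf J_k$ and $\mathbf S$ together. Let $x$ be such an eigenvalue and $s$ the corresponding eigenvalue of $\mathbf S$. Since $1+s_{\max}\ge1/D$, property 2 and Lemma 2(c) give
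$$b:=1+s-x>\frac1D-2\bar\gamma>\frac1\eta.$$
Vary $x$ with $b$ fixed, and use the variable $y=\beta x/(1+\eta x)$. Then
$$\frac{d}{dy}\,\frac1{b+x}=-\frac{\beta}{\big(b\beta-(b\eta-1)y\big)^2},$$
which is strictly decreasing. If there were two such eigenvalues, the objective would be strictly concave along the feasible segment on which their $y$-values have a fixed sum. This contradicts minimality.

Now set these exceptional eigenvalues, at most $K$ in total, to zero. Each change raises $\operatorname{tr}(\mathbf I+\mathbf S)^{-1}$ by less than one, and the new tuple is feasible in (7). Hence $D_{\mathrm G}\le D+K/n$. Let $n\to\infty$ and then $D\downarrow D^*$. ∎

### D. Proof of Proposition 2

We use the solution of Horn's problem, which also holds for real symmetric matrices and any number of summands [20]. Decreasing lists $(z_{ki})_i$ and $(s_i)_i$ are the spectra of matrices $\mathbf J_k$ and of their sum exactly when the traces agree and
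$$\sum_{i\in T_0}s_i\le\sum_k\sum_{i\in T_k}z_{ki}$$
for all index sets $T_0,\dots,T_K$ of equal size whose partitions have a nonzero Littlewood–Richardson coefficient. The set $\{i_1<\dots<i_p\}$ corresponds to the partition with parts $i_j-j$.

Take a feasible tuple of size $l$ and form the direct sum of $n$ copies. Average each of the $K+1$ ordered spectra over $n$ consecutive groups of $l$ entries.

Replacing each index by its group multiplies every part of a partition by $l$ and repeats it $l$ times. Nonvanishing of the coefficients is preserved by scaling and by conjugation, and hence by this operation. The averaged spectra therefore satisfy the inequalities in size $n$ and come from a tuple of that size.

By convexity, averaging does not increase the means of $1/(1+s)$ or of $-\ln(1-z/\gamma_k)$. The oscillations of $\ln(1+z)$ over the $n$ groups sum to at most $\ln(1+\gamma_k)$, so its mean increases by at most $\varepsilon_k$. This proves the first inequality. The second holds by definition. ∎

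### E. Proof of Theorem 3

**Step 1: Achievability.** Let $\alpha\in\Sigma_K$ be rational and nonzero, and let $\sum_k\mathbf P_k=\alpha\mathbf I$ with projection matrices $\mathbf P_k$. A direct sum of cyclic relabelings makes $\tau(\mathbf P_k)=\alpha/K$ for all $k$. Then $\mathbf J_k=f^{-1}(Kc/\alpha)\mathbf P_k$ attains $D_\alpha$. Irrational $\alpha$ follow by continuity. Direct sums also show that $D_{\mathrm G}$ is convex in $c$. Hence $D^*\le D_{\mathrm G}\le D_\Sigma$.

The lower bound (10) equals $D_K(c)$ for $c\ge L_1$. It equals $D_\alpha(c)=(1+Kc/h)^{-1}$ when $Kc/L_1=\alpha\in\Sigma_K$. This proves the last two cases of part 2.

**Step 2: The case $Kc\le L_1$.** Take a code with $D<1$ and put $s=1/D-1$. The tuple constructed in Proposition 1 has $\tau(\mathbf S)\ge s$ and $Kc\ge h\tau(\mathbf S)$. So $s\le x_1$, and $L=f(s)$ satisfies $M_1(L)\le\rho$.

Let $w$ equal $b$ on $[0,\rho]$ and $1$ on $(\rho,1]$. We can choose $b\in(0,1]$ so that $\int(t-\rho)w\,d\mu_L=0$. Every profile is concave, so $\int vw\,d\mu_L\le v(\rho)\int w\,d\mu_L$. The Cauchy–Schwarz inequality with weight $w$ now gives
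$$\int_0^1\frac wv\,dt\ge\kappa\,\frac\rho{v(\rho)}$$
for a constant $\kappa>0$, with equality at $v=1/r-t$. Evaluating that case gives $\kappa s=f(s)-(1-b)\ln(1+s)$.

By conditional independence and the Gaussian rate-distortion bound,
$$2\sum_kI(\theta;Z_k)\ge2I(\theta;\hat\theta)\ge n\ln(1+s).$$
Use this bound for a fraction $1-b$ of each $I(\theta;Z_k)$, and use (4) for the rest of $I(X_k;Z_k)$. We obtain
$$Kc\ge(1-b)\ln(1+s)+\kappa\,\tau(\mathbf S)\ge f(s).$$
Thus $D\ge D_1(c)$, which completes part 2.

**Step 3: Reduction inside a gap.** Let $c$ lie in the gap given by $a<a'$. For $\lambda>0$, define
$$\Lambda=\min_{\alpha\in\Sigma_K\setminus\{0\},\ 0\le x<\gamma}\Big[\frac1{1+\alpha x}+\lambda\alpha f(x)\Big]=\inf_{c'\ge0}\big[D_\Sigma(c')+\lambda Kc'\big].$$
Let $\Psi(s)=1/(1+s)+\lambda hs$. This function is strictly convex, with minimizer $s_\lambda$ given by $\lambda h(1+s_\lambda)^2=1$.

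Choose $\lambda$ so that $-\lambda K$ is a subgradient of $D_\Sigma$ at $c$. Then $D_\Sigma(c)=\Lambda-\lambda Kc$. The convex function $(1+Kc'/h)^{-1}$ lies below $D_\Sigma$ and touches it at both ends of the gap. Monotonicity of subgradients therefore gives $\lambda>0$ and $s_\lambda\in[ax_1,a'x_1]$.

For $g=f$ or $g=\hat f$, define the cost of a tuple as
$$\mathcal L_g=\tau\Big((\mathbf I+\mathbf S)^{-1}+\lambda\sum_kg(\mathbf J_k)\Big).$$
By Proposition 1, $D^*(c)=D_\Sigma(c)$ follows once every tuple satisfies $\mathcal L_{\hat f}\ge\Lambda$.

**Step 4: Irreducible minimizers.** In each size, $\mathcal L_g$ has a minimizer, because $g(x)\to\infty$ as $x\uparrow\gamma$. As in Appendix C, $\mathbf S$ commutes with every $\mathbf J_k$. Split the space into irreducible subspaces invariant under all $\mathbf J_k$. Each restriction is a minimizer in its own size, and $\mathbf S$ is scalar on it. So it suffices to treat an irreducible minimizer of size $m$ with $\mathbf S=s\mathbf I$.

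List the positive eigenvalues of all the $\mathbf J_k$, with multiplicity, as $z_1,\dots,z_N$. We claim that they form a local minimum of
$$F(z)=\frac{m^2}{m+\sum_iz_i}+\lambda\sum_ig(z_i). \tag{15}$$
A symmetric matrix orthogonal to all $\sum_k[\boldsymbol\Omega_k,\mathbf J_k]$, with $\boldsymbol\Omega_k$ skew-symmetric, commutes with every $\mathbf J_k$. By irreducibility it is scalar. These sums therefore span the traceless symmetric matrices. By the implicit function theorem, after any small change of the $z_i$, separate rotations of the $\mathbf J_k$ make their sum scalar again. The resulting tuple has cost $F(z)/m$, which proves the claim. In particular,
$$\lambda g'(z_i)=(1+s)^{-2}\quad\text{for all }i. \tag{16}$$

**Step 5: The case $g=f$.** We have $f'(x)=(1+\gamma)/((1+x)(\gamma-x))$. If $z_i\ne z_j$, then (16) gives $z_i+z_j=\gamma-1$, and so $f''(z_j)=-f''(z_i)\ne0$. The corresponding $2\times2$ principal minor of the Hessian of $F$ equals $-\lambda^2f''(z_i)^2<0$. This is impossible at a local minimum.

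Thus all $z_i$ equal some $x$, and $\mathbf J_k=x\mathbf P_k$ with projections whose sum is scalar. Hence $\mathcal L_f\ge\Lambda$ for every tuple. This settles every gap when $\gamma\le\gamma_0$.

**Step 6: The case $g=\hat f$ with $\gamma>\gamma_0$.** Suppose that an irreducible minimizer has cost below $\Lambda$. By Step 5, it has an eigenvalue $z\in(0,x_2)$. Condition (16) and the second-order condition for $z$ in (15) give
$$1+\eta z=\omega\,\frac{1+s}{1+s_\lambda},\qquad m(1+s)\le\frac1\eta+z. \tag{17}$$
Since $\hat f(x)\ge hx$,
$$\Psi(s)+\frac\lambda m\big(\hat f(z)-hz\big)\le\mathcal L_{\hat f}<\Lambda\le\min\{\Psi(ax_1),\Psi(a'x_1)\}. \tag{18}$$
Convexity of $\Psi$ then gives $s\in(ax_1,a'x_1)$. We derive a contradiction in each of two situations.

*(i) $K\ge K_0(\gamma)$.* Since $\alpha_K$ decreases with $K$, we have $\alpha_K\le\omega$. The inequality $q_{L_2}(x_1)\le f(x_1)$ gives $\omega^2\le1+\eta x_1$. Hence
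$$\eta x_1\ge\alpha_K-1=\frac1{K-1-\alpha_K}.$$
By (17), $s<1/\eta+x_1\le(K-\alpha_K)x_1$. So $a'<\alpha_K$, and both $s$ and $s_\lambda$ are less than $\alpha_Kx_1$.

The eigenvalue $z$ occurs only once, because $F$ would be strictly concave along a transfer between two copies. By (16) and Lemma 2(b), the other $N-1$ eigenvalues share a value $y>x_{\mathrm c}$. We have $ms=z+(N-1)y$, with $z<s$ and $y\le s$. Therefore $N-1\ge m$, and $s\ge y+z/m$.

By (17), $z/m\ge(1+s)\eta z/(1+\eta z)$. Substituting gives
$$1+y\le\frac{1+s}{1+\eta z}=\frac{1+s_\lambda}{\omega}.$$
Thus $\alpha_Ky\le s_\lambda<\alpha_Kx_1$. Then $y<x_1$, so $\hat f'(y)<h$, and (16) gives $s>s_\lambda$.

The number $x=s/\alpha_K$ therefore lies in $(y,x_1)$ and exceeds every $z_i$. By Lemma 2(b),
$$\frac1m\sum_i\hat f(z_i)\ge s\,\frac{f(x)}x=\alpha_Kf(x).$$
Hence $\mathcal L_{\hat f}\ge1/(1+\alpha_Kx)+\lambda\alpha_Kf(x)\ge\Lambda$, a contradiction.

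*(ii) $K$ is arbitrary and $\delta=a'-a$ is small.* We have $|s-s_\lambda|\le\delta x_1$. For small $\delta$, (17) gives $z\ge(\omega-1)/(2\eta)$ and $m\le1/\eta+x_2$. Also, $\lambda\ge1/(h(1+Kx_1)^2)$. By Lemma 2(b), the second term on the left of (18) is then at least a positive constant depending only on $K$ and $\gamma$.

On the other hand, $|\Psi'|\le1$ on $[0,\infty)$, so (18) bounds that term by $\delta x_1$. This is a contradiction once $\delta$ is small enough. Only finitely many gaps are longer than any given positive length, so $D^*=D_\Sigma$ on all but finitely many gaps.

**Step 7: The remaining claims.**

*Size of $K_0$.* Since $\alpha_K\le1+1/(K-3)$, we have $K_0\le4+1/(\omega-1)$. Since $\hat f(x_2)\ge hx_2$, we have $\omega^2\ge1+\eta x_2$. As $\gamma\to\infty$, we have $L_2\to\infty$, and Lemma 2(c) gives $K_0=O(\log\gamma)$. On compact subsets of $[\gamma_0,\infty)$, the ratio $\chi(L_2)/\chi(L_1)$ is continuous and exceeds one, so $K_0$ is bounded there.

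*Approximation factor.* All consecutive points $1\le a<a'$ of $\Sigma_K$ satisfy $a'/a\le K/(K-1)$. This is clear for $K\le3$ and for the pair $(K-1,K)$. For $K\ge4$, the map $t\mapsto1+1/(K-1-t)$ is $1$-Lipschitz on $[0,\alpha_K]$. Both $a_2-a_1$ and $a_3-a_2$ are at most $1/(K-1)$, so every other pair has $a'-a\le1/(K-1)$.

On a gap, $D^*\ge(1+Kc/h)^{-1}$ by (10), and $D_\Sigma$ lies below the chord of this function. With $p=1+ax_1$ and $q=1+a'x_1$, the ratio of the chord to the function is at most
$$\frac{(p+q)^2}{4pq}\le1+\frac1{4K(K-1)}.$$

*Strict inequality on gaps.* Now choose $\lambda$ so that $s_\lambda=Kc/h$. We have $\Lambda\ge\Psi(s_\lambda)$. Equality would require $x=x_1$ and $\alpha=Kc/L_1$, which is not in $\Sigma_K$. Therefore $D_\Sigma(c)\ge\Lambda-\lambda Kc>(1+Kc/h)^{-1}$. ∎
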